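# Reinforcement Learning Data Are Nearly I.I.D.: An Adaptive de Finetti Theorem and Inference without the Behavior Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The episodes collected by a reinforcement learning (RL) algorithm are neither independent nor identically distributed. We show that little of this dependence survives a random shuffle. Suppose the algorithm chooses among $N$ policies with coverability $C$. Whatever the update rule and the state space, $n$ shuffled episodes are within $O(\sqrt{nC\log(nN)\log n})$ nats of a mixture of i.i.d. samples. This bound is optimal up to a factor $\sqrt{\log n}$, and it transfers exponential tail guarantees from i.i.d. data to RL data. We use it to remove two standing assumptions of post-RL inference: that the behavior policies are recorded, and that they randomize. In structural nested mean models, we construct finite-sample confidence sets for the policy value and all dynamic treatment effects from knowledge of the policy class alone. Transitions and baseline outcomes are unrestricted. When the policies overlap after pooling over the experiment, the sets shrink at the rate $\sqrt{\log N/n}$ up to logarithmic factors in $n$, and we show that this rate is minimax.

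## 1. Introduction

Platforms and clinical studies increasingly let an RL algorithm assign a sequence of treatments to each unit. Afterwards, an analyst wants confidence intervals for the value of a counterfactual policy and for the effect of each treatment. Syrgkanis and Zhan (2023) study this problem in structural nested mean models (Robins 2004), which parameterize the treatment effects and leave the rest of the environment free. Their method, like its counterparts for bandits, needs randomized assignments whose probabilities are known or consistently estimated (Hadad et al. 2021, Bibaut et al. 2021, Zhang et al. 2021, Lin et al. 2023, Leiner et al. 2025).

These requirements exclude many logs. A system may store its actions without their probabilities, and a greedy or optimistic agent does not randomize at all. Syrgkanis and Zhan point out that the missing policies may be impossible to recover, because each can be used for just one episode.

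Existing alternatives move the assumptions elsewhere. Some impose a linear model on the whole outcome regression (Deshpande et al. 2018, Khamaru et al. 2021, Shen et al. 2026). Others need the policy, or its running average, to converge and the nuisance functions to be estimated consistently (Kato et al. 2020, Kato 2021).

When the policies are fixed in advance, there is a natural remedy. One ignores which policy generated which episode and treats the data as a sample from the *pooled* policy (Kallus et al. 2020). Han and Niles-Weed (2024) prove a strong form of this principle. Under capacity and non-singularity conditions, a shuffled sample from fixed laws $P_1,\dots,P_n$ is at bounded $\chi^2$ divergence from an i.i.d. sample from their average.

An RL algorithm, however, selects $P_i$ after seeing the earlier episodes, and its choices can carry $n\log N$ nats of information about them. Finite de Finetti theorems concern short subsamples or pay for the size of the alphabet (Diaconis and Freedman 1980, Christandl et al. 2009). The coupling of Haghtalab et al. (2021) places an adaptive sample inside a larger i.i.d. sample, but lets the algorithm select the subset. None of these results determines how far a full RL dataset is from i.i.d.

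### 1.1. Our Contributions

First, we determine this distance up to a factor $\sqrt{\log n}$ (Theorem 1 and Proposition 1). Shuffling leaves about $\sqrt{nC\log N}$ nats of dependence. The result needs no exploration, no convergence of the policy, and no restriction on the states. It comes with a transfer principle for arbitrary statistical procedures.

Second, we obtain post-RL inference for unrecorded and possibly deterministic behavior policies, at any fixed horizon (Theorem 2). The confidence sets are valid in finite samples without any overlap condition. Their diameter has the parametric rate, up to logarithms, whenever the realized pooled policy has overlap.

A direct transfer of a root-$n$ estimator would give only the rate $n^{-1/4}$. We therefore apply the transfer principle to second-order terms, where it costs $n^{-1/2}$, and control the first-order term in time order. A further difficulty is specific to RL: the law of the later states is unknown and moves with the policy. Early and late episodes may even visit different histories.

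Third, we show that the rate $\sqrt{\log N/n}$ cannot be improved, even with two stages and even if the deployed policies are revealed (Theorem 3).

The estimator builds on several known ideas. Its moments are residualized $g$-estimation equations (Robins 2004, Lewis and Syrgkanis 2020). Its outcome predictors are multiaccurate in the sense of Hébert-Johnson et al. (2018) and are fitted by exponential weights, in the spirit of Gupta et al. (2022). Kim et al. (2022) showed for i.i.d. data that multiaccuracy can replace knowledge of a propensity score. We also use Maurey's sampling argument (Pisier 1981) throughout.

## 2. Setup

### 2.1. Episodes and Policies

An episode is $Z=(S_1,T_1,\dots,S_L,T_L,Y)$. The states lie in arbitrary standard Borel spaces, the treatments lie in a set of size $K\ge2$ that contains a control $0$, and $|Y|\le1$. The history at stage $j$ is $H_j=(S_{1:j},T_{1:j-1})$.

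The environment consists of the law of $S_1$, the kernels of $S_{j+1}$ given $(H_j,T_j)$, and the kernel of $Y$ given $(H_L,T_L)$. A policy $\pi$ assigns treatments with probabilities $\pi_j(t\mid h)$. The environment is the same under every policy, which expresses sequential exogeneity.

Let $\mu$ be the measure on episodes built from the environment and counting measure on each treatment. Its total mass is $C=K^L$. Let $\mu_j$ be the corresponding measure on $H_j$, of mass $K^{j-1}$. Under $\pi$, the variables $Z$, $H_j$ and $(H_j,T_j)$ have densities
$$p^\pi(z)=\prod_{l\le L}\pi_l(t_l\mid h_l),\qquad p^\pi(h_j)=\prod_{l<j}\pi_l(t_l\mid h_l),\qquad p^\pi(h_j,t)=p^\pi(h_j)\,\pi_j(t\mid h_j).$$
These lie in $[0,1]$ and can be evaluated without knowing the environment. A *mixture* $p$ is a convex combination of such laws, and its three densities are defined by linearity.

### 2.2. Inference Goal: Policy Value and Dynamic Treatment Effects

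Fix a deterministic evaluation policy $\pi^*$. Let $Q_j(h,t)$ be the mean outcome when $t$ is assigned at history $h$ and $\pi^*$ is followed afterwards. Put $g_j(h)=Q_j(h,\pi_j^*(h))$. The policy value is $\theta_0^*=\mathbb E[g_1(S_1)]$.

**Assumption 1 (Linear blips).** For known maps $\phi_j$ with values in $\mathbb R^d$, we have $Q_j(h,t)-Q_j(h,0)=\phi_j(h,t)^\top\theta_j^*$. The features $\Phi_j(h,t)=\phi_j(h,t)-\phi_j(h,\pi_j^*(h))$ satisfy $\|\Phi_j\|_2\le1$. The vector $\theta^*=(\theta_0^*,\dots,\theta_L^*)$ lies in $\Theta=\{\theta\in\mathbb R^D:\|\theta\|_1\le B\}$, where $D=1+dL$ and $B$ is known.

The baselines $g_j$ are unrestricted. Write $\Phi_j$ for $\Phi_j(H_j,T_j)$ and define the residual $R_j(\theta)=Y-\sum_{l\ge j}\Phi_l^\top\theta_l$.

**Lemma 1 (Robins 2004).** *Under Assumption 1, every mixture $p$ satisfies $\mathbb E_p[R_j(\theta^*)\mid H_j,T_j]=g_j(H_j)$. In particular, $\mathbb E_p[R_1(\theta^*)]=\theta_0^*$.*

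All proofs are in the appendices.

### 2.3. Research Question

**Assumption 2 (Adaptive episodic data).** Before episode $i$, the algorithm selects a policy $\pi_i$ from a known class $\Pi$ of size $N$. Given $\pi_i$ and the past, $Z_i$ has density $p_i=p^{\pi_i}$.

The selection rule is arbitrary and unknown, and it may be randomized. The analyst observes only $Z_1,\dots,Z_n$. We add the uniform policy to $\Pi$ if it is absent.

**Goal.** We seek a confidence set for $\theta^*$ that is valid for every environment and every algorithm. Its size will depend on the pooled law $\bar p=\frac1n\sum_ip_i$ through the realized *pooled overlap*
$$\lambda_n=\min_{1\le j\le L}\lambda_{\min}\big(\mathbb E_{\bar p}[\operatorname{Var}_{\bar p}(\Phi_j\mid H_j)]\big)\in[0,1].$$
By the law of total variance, $\lambda_n$ is at least the average overlap of the individual policies. It can also be of constant order when every $\pi_i$ is deterministic, because different policies treat the same history differently.

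**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$, and set $\operatorname{sign}(0)=1$. For a permutation $\sigma$, we write $z^\sigma=(z_{\sigma(1)},\dots,z_{\sigma(n)})$.

## 3. An Adaptive de Finetti Theorem

This section does not use the blip model. Let $(\mathcal Z,\mu)$ be a measure space of total mass $C<\infty$, and let $\mathcal P$ be a set of at most $N$ probability densities bounded by one. An *adaptive sample* is a sequence $(p_1,Z_1,\dots,p_n,Z_n)$ in which $p_i\in\mathcal P$ and $Z_i$ has density $p_i$ given $(p_{1:i},Z_{1:i-1})$. Let $Z^\sigma$ be the sample after an independent uniform shuffle.

For an integer $k\ge1$, define
$$\mathcal Q_k=\Big\{\frac{1+f_1+\dots+f_k}{k+C}:f_1,\dots,f_k\in\mathcal P\Big\},\qquad \Delta_k=\frac{nC}{k}\log\big(e(k+1)\big)+k\log(enN).$$
Every member of $\mathcal Q_k$ is a probability density. Let $\mathbb Q_k$ be the average of the product laws $q^{\otimes n}$ over all choices of $f_1,\dots,f_k$. It does not depend on the algorithm.

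**Theorem 1 (Adaptive de Finetti theorem).** *Every adaptive sample has the following properties.*

*(a)* $\mathrm{KL}\big(\operatorname{Law}(Z^\sigma)\,\|\,\mathbb Q_k\big)\le3\Delta_k$.

*(b) Let $\delta\in(0,1)$ and $\tau\ge\Delta_k+\log(4/\delta)$. For each $q\in\mathcal Q_k$, let $E_q\subset\mathcal Z^n$ be an event with $q^{\otimes n}(E_q)\le e^{-9\tau}$. With probability at least $1-\delta$, there is a $q\in\mathcal Q_k$ such that*
$$\mathsf H^2(q,\bar p)\le 6C/k\qquad\text{and}\qquad Z^\sigma\notin E_q .$$

*If $n\ge2$ and $C,\log N\le n$, then $\min_k\Delta_k=O\big(\sqrt{nC\log(nN)\log n}\big)$, with a universal constant.*

Part (b) is the transfer principle. Take $E_q$ to be the event on which some procedure fails for i.i.d. data from $q$. The same procedure then succeeds on the shuffled RL data, relative to a law $q$ near the realized pooled law.

The proof builds an imitation of the experiment from an i.i.d. sample. At step $i$, it asks the algorithm for $p_i$ and gives it one of the unused points. The point $z$ is chosen with weight $p_i(z)/A_i(z)$, where $A_i$ approximates a multiple of the future coverage $\sum_{l\ge i}p_l$. With these weights, the leading terms of the log likelihood ratio cancel by a telescoping sum. The future coverage is not known in advance, but $k$ sampled policies describe it well enough.

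**Remark 1.** Any finite family of laws fits this setting if $\mu$ is taken to be their least upper bound as measures. For whole episodes, $C\le K^L$. If $Z_i$ records one transition of a Markov decision process at a fixed stage, $C$ is the coverability coefficient of Xie et al. (2023) at that stage. It is then at most the number of state-action pairs, whatever the horizon.

The next result shows that the dependence on each of $n$, $C$ and $N$ is necessary.

**Proposition 1 (Sharpness).** *Let $K$ be even, let $b\ge1$ be an integer, and let $n\ge2^{25}Kb$. There are a one-stage environment with $C=K$ treatments, a class of $N\le n2^b$ deterministic policies, an algorithm, and a permutation-invariant event $E$ such that*
$$\mathbb P(Z_{1:n}\in E)\ge0.99\qquad\text{and}\qquad q^{\otimes n}(E)\le\exp\big(-c\sqrt{nCb}\big)$$
*for every mixture $q$ of these policies and the uniform policy. Here $c>0$ is universal.*

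The divergence of the shuffled sample from any mixture of these product laws is therefore at least $0.99c\sqrt{nCb}-\log2$. For $b\ge\log n$, this matches Theorem 1 up to a factor $\sqrt{\log n}$.

## 4. Identification and Estimation

We return to Assumptions 1 and 2, with $\mathcal P=\{p^\pi:\pi\in\Pi\}$ and $C=K^L$. The uniform policy has density $1/C$, so the members of $\mathcal Q_k$ are mixtures over $\Pi$. For $n\ge2$ and $\delta\in(0,1)$, set
$$\ell=\log\frac{16nND}{\delta},\quad k=\Big\lceil\sqrt{\frac{nC\log n}{\ell}}\Big\rceil,\quad \tau=\frac{nC}k\log\big(e(k+1)\big)+2k\ell,\quad r_n=\frac\tau n .\tag{1}$$

### 4.1. Identification via Pooled Moment Equations

For mixtures $p,p'$ and a coordinate $a\in[d]$, define
$$\psi_j[p](h,t)=\sum_{t'}p(h,t')\{\Phi_j(h,t)-\Phi_j(h,t')\},\qquad f_{j,a}[p,p'](h)=\frac12\sum_tp'(h,t)\,\psi_j[p](h,t)_a .$$
The instrument $\psi_j[p]$ equals $p(h)$ times the feature centered under $p$, and its coordinates are bounded by $2$. The function $f_{j,a}[p,p']$ is bounded by $1$, and it is bilinear and antisymmetric in $(p,p')$.

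For any bounded functions $w$ and $\tilde g$ of the history, Lemma 1 gives
$$\mathbb E_{p'}\big[w\,\psi_j[p]_a\,\{R_j(\theta^*)-\tilde g\}\big]=2\int w\,f_{j,a}[p,p']\,(g_j-\tilde g)\,d\mu_j .\tag{2}$$
This vanishes when $p=p'$, so it suffices to center the instrument under the pooled law.

When $p$ is only an estimate of $p'$, the bias (2) pairs $g_j-\tilde g$ with an element of the convex hull of
$$\mathcal F_j=\{f_{j,a}[p^\pi,p^{\pi'}]:\pi,\pi'\in\Pi,\ a\in[d]\}.$$
This class is closed under negation and has at most $dN^2$ members. We cannot estimate an arbitrary $g_j$ at any uniform rate, but we can make $g_j-\tilde g$ nearly orthogonal to $\mathcal F_j$.

### 4.2. Nuisance Estimation on Shuffled Blocks

Let $\mathcal V_j$ consist of $Y$ and the coordinates of $\Phi_j,\dots,\Phi_L$.

**Algorithm 1.** The input is a block of $m$ episodes, and $k$ is as in (1).

1. Let $\hat p$ maximize $\prod_{i\le m}q(Z_i)$ over $q\in\mathcal Q_k$, with a fixed rule for ties.
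2. For each $j\in[L]$ and $V\in\mathcal V_j$, define recursively for $i=1,\dots,m$
$$w_i(f)\propto\exp\Big(\frac1k\sum_{s<i}f(H_{s,j})\{V_s-G_s(H_{s,j})\}\Big),\qquad G_i=\operatorname{sign}\Big(\sum_{f\in\mathcal F_j}w_i(f)f\Big),$$
where $w_i$ is a probability vector on $\mathcal F_j$.
3. Return $\hat p$ and the predictors $\hat G_j^V=\frac1m\sum_{i\le m}G_i$.

**Lemma 2 (Guarantee for i.i.d. data).** *Suppose the input consists of $m\le n$ i.i.d. episodes from $q\in\mathcal Q_k$. With probability at least $1-e^{-9\tau}$, we have $\mathsf H^2(\hat p,q)\le22\tau/m$ and*
$$\big|\mathbb E_q[f(H_j)\{V-\hat G_j^V(H_j)\}]\big|\le2\,\mathbb E_q[f(H_j)^2]+27\tau/m\tag{3}$$
*for all $j\in[L]$, $V\in\mathcal V_j$ and $f\in\operatorname{conv}\mathcal F_j$.*

The failure probability is the one that Theorem 1(b) requires. The bound (3) is of order $r_n$ when $m\asymp n$ and $f$ has norm of order $\sqrt{r_n}$, as it will in (2).

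### 4.3. The Estimator

For each cut $m\in[n-1]$, shuffle episodes $1,\dots,m$ and run Algorithm 1 to obtain $\hat p_{\le m}$ and the predictors $\hat G^V_{j,m}$. Apply its first step to episodes $m+1,\dots,n$ to obtain $\hat p_{>m}$. Stacking the predictors of vectors coordinatewise, set
$$\hat\psi_{j,m}(h,t)=\hat p_{\le m}(h)\,\psi_j[\hat p_{>m}](h,t),\qquad \hat g_{j,m}(h;\theta)=\hat G^Y_{j,m}(h)-\sum_{l\ge j}\hat G^{\Phi_l}_{j,m}(h)^\top\theta_l .$$
The factor $\hat p_{\le m}(h)$ discounts histories on which the predictors were not trained. Define
$$M_{j,m}(\theta)=\frac1{n-m}\sum_{i>m}\hat\psi_{j,m}(H_{i,j},T_{i,j})\{R_{i,j}(\theta)-\hat g_{j,m}(H_{i,j};\theta)\}.$$

A given cut may be uninformative, because its two sides may visit different histories. We therefore combine all cuts, with weights $a_m=m(n-m)^2/n^4$:
$$M_j(\theta)=\sum_{m=1}^{n-1}a_mM_{j,m}(\theta)\quad(j\in[L]),\qquad M_0(\theta)=\frac1n\sum_{i=1}^nR_{i,1}(\theta)-\theta_0 .$$
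The map $M=(M_0,\dots,M_L)$ is affine in $\theta$. Our confidence set is the polytope
$$\mathcal C_n=\{\theta\in\Theta:\|M(\theta)\|_\infty\le600(1+B)\,r_n\}.$$
The point estimate is any minimizer of $\|M(\theta)\|_\infty$ over $\Theta$.

## 5. Post-RL Inference without the Behavior Policy

**Theorem 2 (Coverage and size).** *Suppose Assumptions 1 and 2 hold. For every environment, every algorithm, every $n\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\theta^*\in\mathcal C_n\qquad\text{and}\qquad\sup_{\theta\in\mathcal C_n}\|\theta-\theta^*\|_2\le c\,\lambda_n^{-4\max(L,2)}\sqrt{\frac{\log(nN/\delta)\,\log n}{n}},$$
*where $c$ depends only on $(K,L,d,B)$.*

Projections of $\mathcal C_n$ give simultaneous intervals for the policy value and for every contrast of the dynamic effects. The analyst does not need to know $\lambda_n$, and coverage holds even when $\lambda_n=0$.

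**Remark 2 (Infinite classes).** Suppose each policy available to the algorithm has an episode law within total variation $\delta/n$ of that of a member of $\Pi$. Coupling the two experiments gives Theorem 2 with probability $1-2\delta$ and with $(\lambda_n-4\delta/n)_+$ in place of $\lambda_n$. For example, if the assignment probabilities are Lipschitz in a bounded $\nu$-dimensional parameter, one can take $\log N=O(\nu\log(n/\delta))$.

**Theorem 3 (Minimax lower bound).** *Let $L=K=2$ and $d=B=1$. Let $n$ be even and let $b$ be an integer with $96\le b\le n$. There is a class $\Pi$ of size $N=2^b+2$ with the following property. For every estimator $\hat\theta_0$, even one that observes $\pi_1,\dots,\pi_n$, some environment and algorithm satisfying Assumptions 1 and 2 give*
$$\mathbb P\Big(\lambda_n\ge\frac1{16}\ \text{ and }\ |\hat\theta_0-\theta_0^*|\ge\frac18\sqrt{\frac bn}\Big)\ge0.45 .$$

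For $n\le N\le2^n$ and constant pooled overlap, the two theorems determine the minimax rate as $\sqrt{\log N/n}$, up to a factor $\sqrt{\log n}$. The case $b=n$ shows that some restriction on the policy class is necessary for uniform consistency.

**Remark 3 (Limitations).** We do not claim that the dependence on $\lambda_n$ or $L$ in Theorem 2 is sharp. The constants are conservative, and Algorithm 1 searches over $\mathcal Q_k$, so the theorem concerns statistical rather than computational efficiency. When the policies are recorded and each one randomizes sufficiently, known-propensity methods avoid the dependence on $\Pi$.

## References

- Bibaut A, Chambaz A, Dimakopoulou M, Kallus N, van der Laan M (2021) Post-contextual-bandit inference. arXiv:2106.00418.
- Christandl M, König R, Renner R (2009) Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.* 102.
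- Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. arXiv:1712.06695.
- Diaconis P, Freedman D (1980) Finite exchangeable sequences. *Ann. Probab.* 8.
- Gupta V, Jung C, Noarov G, Pai M, Roth A (2022) Online multivalid learning: Means, moments, and prediction intervals. *ITCS*.
- Hadad V, Hirshberg D, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. arXiv:1911.02768.
- Haghtalab N, Roughgarden T, Shetty A (2021) Smoothed analysis with adaptive adversaries. *FOCS*.
- Han Y, Niles-Weed J (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.
- Hébert-Johnson Ú, Kim M, Reingold O, Rothblum G (2018) Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Kallus N, Saito Y, Uehara M (2020) Optimal off-policy evaluation from multiple logging policies. arXiv:2010.11002.
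- Kato M (2021) Adaptive doubly robust estimator from non-stationary logging policy under a convergence of average probability. arXiv:2102.08975.
- Kato M, Yasui S, McAlinn K (2020) The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.
- Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright M (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Kim M, Kern C, Goldwasser S, Kreuter F, Reingold O (2022) Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS* 119.
- Leiner J, Dunn R, Ramdas A (2025) Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218.
- Lewis G, Syrgkanis V (2020) Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.
- Lin L, Khamaru K, Wainwright M (2023) Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.
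- Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Robins J (2004) Optimal structural nested models for optimal sequential decisions. *Proc. Second Seattle Symposium in Biostatistics*.
- Shen Z, Zenati H, Kallus N, Gretton A, Khamaru K, Bibaut A (2026) Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- Syrgkanis V, Zhan R (2023) Post reinforcement learning inference. arXiv:2302.08854.
- Xie T, Foster D, Bai Y, Jiang N, Kakade S (2023) The role of coverage in online reinforcement learning. *ICLR*.
- Zhang K, Janson L, Murphy S (2021) Statistical inference with M-estimators on adaptively collected data. *NeurIPS*.

## Appendix A: Proofs of Main Lemmas

### A.1. Proof of Lemma 1

Assumption 1 gives $Q_j=g_j+\Phi_j^\top\theta_j^*$. Fix a policy and put $R_{L+1}=Y$. We argue by backward induction, starting from
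$$\mathbb E[R_{j+1}(\theta^*)\mid H_j,T_j]=Q_j(H_j,T_j).$$
For $j=L$, this is the definition of $Q_L$. For $j<L$, it follows from the lemma at stage $j+1$ and the identity $\mathbb E[g_{j+1}(H_{j+1})\mid H_j,T_j]=Q_j(H_j,T_j)$. Subtracting $\Phi_j^\top\theta_j^*$ proves the lemma at stage $j$.

The conditional mean is the same under every policy, so the result holds for mixtures. ∎

### A.2. Proof of Lemma 2

We record the consequences of (1) that are used here and in Appendix D:
$$\frac1k\le\frac\tau n,\qquad\frac{6C}k\le\frac{4\tau}n,\qquad k\log(dN^2)\le\tau,\qquad\tau^2\ge8n\ell,\qquad e^\tau\ge2D^2.\tag{4}$$

**Likelihood.** For $q'\in\mathcal Q_k$, Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\Big(\prod_iq'(Z_i)\ge\prod_iq(Z_i)\Big)\le\big(1-\tfrac12\mathsf H^2(q,q')\big)^m\le e^{-m\mathsf H^2(q,q')/2}.$$
Since $|\mathcal Q_k|\le e^\tau$, the event $\mathsf H^2(\hat p,q)>22\tau/m$ has probability at most $e^{-10\tau}$.

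**Regret.** Fix $j$ and $V$, and put $\xi_i(f)=f(H_{i,j})\{V_i-G_i(H_{i,j})\}\in[-2,2]$. Since $|V_i|\le1$, the definition of $G_i$ gives $\sum_fw_i(f)\xi_i(f)\le0$. By Hoeffding's lemma, the potential $\log\sum_f\exp(k^{-1}\sum_{s\le i}\xi_s(f))$ grows by at most $2/k^2$ per step. Hence, for $f\in\mathcal F_j$ and by linearity for $f\in\operatorname{conv}\mathcal F_j$,
$$\frac1m\sum_i\xi_i(f)\le\frac{k\log|\mathcal F_j|}m+\frac2k\le\frac{3\tau}m.\tag{5}$$

**Deviation.** Let $\mathbb E_i$ denote expectation given the first $i-1$ episodes. For fixed $f$ with $|f|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E_i\,e^{-\xi_i(f)/2}\le\exp\big(-\tfrac12\mathbb E_i\xi_i(f)+\mathbb E_qf^2\big).$$
There are at most $e^\tau$ averages of $k$ members of $\mathcal F_j$. By Markov's inequality and a union bound, with probability at least $1-e^{-10\tau}$ all of them satisfy
$$\frac1m\sum_i\{\mathbb E_i\xi_i(f)-\xi_i(f)\}\le2\,\mathbb E_qf^2+\frac{22\tau}m.\tag{6}$$
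Any $f\in\operatorname{conv}\mathcal F_j$ is the mean of an average $f'$ of $k$ i.i.d. members of $\mathcal F_j$, and the mean of $\mathbb E_q(f')^2$ is at most $\mathbb E_qf^2+1/k$. The left side of (6) is linear in $f$. So (6) extends to the convex hull with an added term $2/k\le2\tau/m$.

Finally, $\frac1m\sum_i\mathbb E_i\xi_i(f)=\mathbb E_q[f(V-\hat G_j^V)]$. Adding (5), and applying the result to both $f$ and $-f$, proves (3). There are at most $D^2$ pairs $(j,V)$, so the total failure probability is at most $(1+D^2)e^{-10\tau}\le e^{-9\tau}$. ∎

## Appendix B: Proof of Theorem 1

We may take $|\mathcal P|=N$. Since $\mathcal P$ is finite, the choice of $p_i$ given $(p_{1:i-1},Z_{1:i-1})$ can be realized using an independent uniform variable. We condition on these variables. Then $p_i$ is a deterministic function of $z_{1:i-1}$, and the sample has density $P(z)=\prod_ip_i(z_i)$. Both conclusions are preserved when the conditioning is removed, part (a) by convexity.

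### B.1. A Sampling Lemma

**Lemma 3.** *Fix $x_1,\dots,x_n\in[0,1]$. Let $i_1,\dots,i_k$ be i.i.d. uniform on $[n]$, and put $A_i=1+\sum_{s:\,i_s\ge i}x_{i_s}$. For every $l\in[n+1]$,*
$$\frac kn\,\mathbb E\sum_{i<l}\frac{x_i}{A_i}\le\mathbb E\Big[\log\frac{A_1}{A_l}+\frac1{A_l}\Big].$$

**Proof.** Let $A_i^{(s)}$ be $A_i$ with the $s$-th draw omitted. It is at most $A_i$ and is independent of $i_s$. Therefore
$$\frac kn\,\mathbb E\sum_{i<l}\frac{x_i}{A_i}\le\sum_{s=1}^k\frac1n\,\mathbb E\sum_{i<l}\frac{x_i}{A_i^{(s)}}=\mathbb E\sum_{s:\,i_s<l}\frac{x_{i_s}}{A^{(s)}_{i_s}}.$$
List the draws with $i_s<l$ in nonincreasing order of $i_s$. Let $b_0=A_l$, and let $b_r$ be $b_{r-1}$ plus the value $x_{i_s}$ of the $r$-th listed draw. The last $b_r$ equals $A_1$, and the denominator of the $r$-th listed term is at least $b_{r-1}$. Since $0\le b_r-b_{r-1}\le1$,
$$\frac{b_r-b_{r-1}}{b_{r-1}}=\frac{b_r-b_{r-1}}{b_r}+(b_r-b_{r-1})\Big(\frac1{b_{r-1}}-\frac1{b_r}\Big)\le\log\frac{b_r}{b_{r-1}}+\frac1{b_{r-1}}-\frac1{b_r}.$$
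Summing over $r$ proves the lemma. ∎

### B.2. Step 1: Reordering an I.I.D. Sample

A *sketch* is an element $\omega=((i_s,f_s))_{s\le k}$ of $\Omega=([n]\times\mathcal P)^k$. It defines the functions
$$A_i=1+\sum_{s:\,i_s\ge i}f_s\quad(i\in[n+1]),\qquad q_\omega=\frac{A_1}{k+C}\in\mathcal Q_k .$$
With $p_i$ computed from $z_{1:i-1}$, and with $0/0=0$, let
$$\rho_\omega(z)=\prod_{i=1}^n\frac{p_i(z_i)/A_i(z_i)}{W_i(z)},\qquad W_i(z)=\sum_{l\ge i}\frac{p_i(z_l)}{A_i(z_l)} .$$
Consider ordering $n$ labeled points $y$ by choosing, at step $i$, an unused point with probability proportional to $p_i/A_i$. Here $p_i$ is computed from the points already chosen, and the procedure stops if all weights vanish. It produces the order $\sigma$ with probability $\rho_\omega(y^\sigma)$. Hence $\sum_\sigma\rho_\omega(y^\sigma)\le1$ for every $y$.

Define the almost surely finite variable
$$\Lambda_\omega=\log\frac{P(Z)}{n!\,\rho_\omega(Z)\prod_iq_\omega(Z_i)} .$$
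For every measurable $F\ge0$, the change of variables $y=z^\sigma$ gives
$$\mathbb E\big[F(Z^\sigma)e^{-\Lambda_\omega}\big]\le\sum_\sigma\int F(z^\sigma)\rho_\omega(z)\,dq_\omega^{\otimes n}(z)\le\int F\,dq_\omega^{\otimes n}.\tag{7}$$

### B.3. Step 2: A Uniform Deviation Bound

Put
$$U=\max_{\omega\in\Omega}\sum_{l=1}^n\Big\{\frac1{A_l(Z_l)}-2\int\frac{p_l}{A_l}\,d\mu\Big\}-k\log(nN).$$
For fixed $\omega$, the function $1/A_l$ is deterministic and takes values in $[0,1]$. Since $e^x\le1+2x$ on that interval, the exponential of the sum has mean at most one. Summing over the $(nN)^k$ sketches gives
$$\mathbb E\,e^U\le1.\tag{8}$$

### B.4. Step 3: Averaging over Sketches of the Realized Policies

Canceling the factors $p_i(Z_i)$ in $\Lambda_\omega$ gives
$$\Lambda_\omega=n\log(k+C)-\log n!+\sum_i\log W_i(Z)-\sum_l\log\frac{A_1(Z_l)}{A_l(Z_l)} .$$
We use $\log W\le\frac knW-1+\log\frac nk$ and $\log n!\ge n\log n-n$, and exchange the order of summation. This yields
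$$\Lambda_\omega\le\frac{nC}k+\sum_{l=1}^n\Big\{\frac kn\sum_{i\le l}\frac{p_i(Z_l)}{A_i(Z_l)}-\log\frac{A_1(Z_l)}{A_l(Z_l)}\Big\}.\tag{9}$$

Now fix the realized sample and policies. Draw $i_1,\dots,i_k$ independently and uniformly from $[n]$, and set $f_s=p_{i_s}$. Write $\mathbb E_\omega$ and $\mathbb P_\omega$ for this auxiliary randomness.

Apply Lemma 3 with $x_i=p_i(Z_l)$ to the $l$-th summand of (9), and bound the term $i=l$ by $k/n$. We obtain
$$\mathbb E_\omega\Lambda_\omega\le\frac{nC}k+k+\mathbb E_\omega\sum_l\frac1{A_l(Z_l)}.$$
Next apply Lemma 3 with $l=n+1$ and $x_i=p_i(z)$, and integrate over $z$. Since $A_{n+1}=1$ and $A_1\le k+1$,
$$\mathbb E_\omega\sum_i\int\frac{p_i}{A_i}\,d\mu\le\frac{nC}k\log\big(e(k+1)\big).$$
Combining these two displays with the definition of $U$ gives, almost surely,
$$\mathbb E_\omega\Lambda_\omega+k\log(nN)\le3\Delta_k+U.\tag{10}$$

### B.5. Conclusion

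**Part (a).** Let $f$ be bounded and measurable. Average (7), with $F=e^f$, uniformly over $\Omega$. By (10),
$$(nN)^{-k}\sum_\omega e^{-\Lambda_\omega}\ge(nN)^{-k}e^{-\min_\omega\Lambda_\omega}\ge e^{-3\Delta_k-U}.$$
Hence $\mathbb E\exp\{f(Z^\sigma)-3\Delta_k-U\}\le\int e^f\,d\mathbb Q_k$. Jensen's inequality and (8) give
$$\mathbb Ef(Z^\sigma)\le\log\int e^f\,d\mathbb Q_k+3\Delta_k.$$
The Donsker–Varadhan formula proves (a).

**Part (b).** Apply (7) with $F=\exp(9\tau\mathbf 1_{E_{q_\omega}})$, whose integral is at most $2$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$9\tau\,\mathbf 1\{Z^\sigma\in E_{q_\omega}\}\le\Lambda_\omega+k\log(nN)+\log(4/\delta)\qquad\text{for all }\omega\in\Omega.$$
By (8), $U\le\log(2/\delta)$ with probability at least $1-\delta/2$. On the intersection of these events, (10) gives
$$9\tau\,\mathbb P_\omega(Z^\sigma\in E_{q_\omega})\le3\Delta_k+2\log(4/\delta)\le3\tau.$$
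Thus $\mathbb P_\omega(Z^\sigma\in E_{q_\omega})\le1/3$.

Let $\check p=k^{-1}\sum_sp_{i_s}$. Pointwise, $\check p$ has mean $\bar p$ and variance at most $\bar p/k$. Since $(\sqrt{\check p}-\sqrt{\bar p})^2\le(\check p-\bar p)^2/\bar p$ where $\bar p>0$, and $\check p=0$ elsewhere, we get $\mathbb E_\omega\mathsf H^2(\check p,\bar p)\le C/k$.

The density $q_\omega$ mixes $\check p$ with the density $1/C$, giving the latter weight $C/(k+C)$. The function $\mathsf H^2$ is convex and at most $2$, so $\mathbb E_\omega\mathsf H^2(q_\omega,\bar p)\le3C/k$. Hence $\mathbb P_\omega(\mathsf H^2(q_\omega,\bar p)>6C/k)\le1/2$. Since $1/3+1/2<1$, some sketch meets both requirements.

The final claim of the theorem follows by taking $k=\lceil\sqrt{nC\log n/\log(enN)}\rceil$. ∎

## Appendix C: Proof of Proposition 1

**Construction.** Put $J=Kb/2$, $\nu=n/J\ge2^{26}$ and $\kappa=\lfloor2^{-11}\sqrt\nu\rfloor\ge4$. The state $(s,x)$ is uniform on $[b]\times\{\pm1\}^\kappa$. A treatment is a pair $(\gamma,t)\in[K/2]\times\{\pm1\}$, and $Y=0$. We call $(\gamma,s)$ the *cell* of the episode. There are $J$ cells.

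For $\gamma\in[K/2]$, $a\in[\kappa]$ and $v\in\{\pm1\}^b$, the policy $(\gamma,a,v)$ assigns the treatment $(\gamma,v_sx_a)$. There are at most $n2^b$ such policies. Under this policy, coordinate $a$ of the vector $tx$ is forced to equal $v_s$, and its other coordinates are independent fair signs. Under the uniform policy, all its coordinates are independent fair signs.

Let $W_{\gamma,s,a}$ be the running sum of $tx_a$ over the episodes in cell $(\gamma,s)$. The algorithm draws $(\gamma,a)$ uniformly and sets $v_s=-\operatorname{sign}(W_{\gamma,s,a})$ for every $s$.

Call a triple $(\gamma,s,a)$ *quiet* if its cell receives at least $\nu/2$ episodes and its final sum satisfies $|W_{\gamma,s,a}|\le3\kappa$. Let $E$ be the event that at least half of the $J\kappa$ triples are quiet. This event is permutation invariant.

**Under the algorithm.** The cells are i.i.d. uniform, so a given cell receives fewer than $\nu/2$ episodes with probability at most $e^{-\nu/8}$.

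Condition on the sequence of cells. At each visit, a nonzero $W_{\gamma,s,a}$ moves toward zero with probability $(1+1/\kappa)/2$. Thus $|W_{\gamma,s,a}|-1$ is dominated by the recursion $X\mapsto(X+\zeta)_+$ started at zero, where the steps $\zeta=\pm1$ are i.i.d. with mean $-1/\kappa$. After any fixed number of steps, $X$ has the law of the running maximum of that walk. By the gambler's ruin formula,
$$\mathbb P(|W_{\gamma,s,a}|>3\kappa)\le\Big(\frac{1-1/\kappa}{1+1/\kappa}\Big)^{3\kappa}\le e^{-6}.$$
Each triple therefore fails to be quiet with probability at most $0.005$. Markov's inequality gives $\mathbb P(E)\ge0.99$.

**Under i.i.d. sampling.** Condition on the mixture component and the cell of every episode. The sums $W_{\gamma,s,a}$ are then independent. In a cell with at least $\nu/2$ episodes, all but at most one of the sums contain at least $\nu/4$ fair signs. A sum of $r$ fair signs has no atom larger than $r^{-1/2}$. So each of these triples is quiet with probability at most $2(3\kappa+1)/\sqrt\nu\le2^{-8}$.

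The event $E$ requires at least $J\kappa/2-J\ge J\kappa/4$ of these triples to be quiet. Its probability is therefore at most $2^{J\kappa}\,2^{-2J\kappa}=2^{-J\kappa}$. Finally, $J\kappa\ge2^{-12}\sqrt{nKb/2}$. ∎

## Appendix D: Proof of Theorem 2

Let $\bar p_{\le m}$ and $\bar p_{>m}$ be the averages of $p_i$ over $i\le m$ and $i>m$, and write $m'=n-m$.

For mixtures $p,p'$, put $e_{p,p'}(h)=\sum_t|p(h,t)-p'(h,t)|$. Hellinger distance decreases under marginalization, and $p(h),p'(h)\le1$. The Cauchy–Schwarz inequality therefore gives
$$\|e_{p,p'}\|_{L^1(\mu_j)}\le2\mathsf H(p,p'),\qquad\|e_{p,p'}\|_{L^2(\mu_j)}\le2\mathsf H(p,p').\tag{11}$$

### D.1. The Good Event

Every prefix and every suffix of the data is an adaptive sample. Apply Theorem 1(b) to each of these $2(n-1)$ blocks at level $\delta/(4n)$, taking $E_q$ to be the failure event of Lemma 2. The value of $\tau$ in (1) is admissible for every block.

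By (4) and the triangle inequality, the following holds with probability at least $1-\delta/2$. For every $m$, there is a $q_m\in\mathcal Q_k$ such that the predictors $\hat G^V_{j,m}$ satisfy (3) with $q=q_m$, and
$$\mathsf H(\hat p_{\le m},q_m)\le5\sqrt{\tau/m},\qquad\mathsf H(\hat p_{\le m},\bar p_{\le m})\le7\sqrt{\tau/m},\qquad\mathsf H(\hat p_{>m},\bar p_{>m})\le7\sqrt{\tau/m'}.\tag{12}$$

Next, for $\pi,\pi'\in\Pi$, $a\in[d]$ and $V\in\mathcal V_j$, consider
$$F(Z)=p^\pi(H_j)\,\psi_j[p^{\pi'}](H_j,T_j)_a\,\{V-\hat G^V_{j,m}(H_j)\}\in[-4,4].$$
This function is determined by the first $m$ episodes and the shuffles, which are independent of the experiment. By the Azuma–Hoeffding inequality and (4), the bound
$$\Big|\frac1{m'}\sum_{i>m}F(Z_i)-\mathbb E_{\bar p_{>m}}F\Big|\le\frac{3\tau}{m'}\tag{13}$$
fails with probability at most $2\exp(-9\tau^2/(32m'))\le2e^{-2\ell}$. There are at most $nD^2N^2$ choices of $(m,j,a,V,\pi,\pi')$, so (13) holds for all of them with probability at least $1-\delta/4$.

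The instrument $\hat\psi_{j,m}$ is a convex combination of the functions $p^\pi\psi_j[p^{\pi'}]$. Hence (13) also holds for $F=(\hat\psi_{j,m})_a(V-\hat G^V_{j,m})$, although $\hat p_{>m}$ is fitted on the same episodes.

Finally, Lemma 1 and the Azuma–Hoeffding inequality give $|M_0(\theta^*)|\le(1+B)r_n$, except with probability $2e^{-4\ell}\le\delta/4$. We work on the intersection of these three events.

### D.2. Coverage

Fix $j,m,a$. Put $f=f_{j,a}[\hat p_{>m},\bar p_{>m}]\in\operatorname{conv}\mathcal F_j$ and $\hat g=\hat g_{j,m}(\cdot\,;\theta^*)$. Since $f_{j,a}[p,p]=0$, we have $|f|\le e_{\hat p_{>m},\bar p_{>m}}$. By (11) and (12), $\|f\|_{L^2(\mu_j)}\le14\sqrt{\tau/m'}$.

By (2),
$$\mathbb E_{\bar p_{>m}}\big[(\hat\psi_{j,m})_a\{R_j(\theta^*)-\hat g\}\big]=2\int q_mf\,(g_j-\hat g)\,d\mu_j+2\int(\hat p_{\le m}-q_m)f\,(g_j-\hat g)\,d\mu_j .$$

By Lemma 1, the first integral equals $\mathbb E_{q_m}[f\{R_j(\theta^*)-\hat g\}]$. The difference $R_j(\theta^*)-\hat g$ is a linear combination of the differences $V-\hat G^V_{j,m}$, with coefficients of total magnitude at most $1+B$. By (3) and $q_m(h)\le1$, the first integral is at most $(1+B)(392\tau/m'+27\tau/m)$ in absolute value.

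For the second integral, $|g_j-\hat g|\le2(1+B)$. The Cauchy–Schwarz inequality, (11) and (12) bound it by
$$2(1+B)\cdot10\sqrt{\tau/m}\cdot14\sqrt{\tau/m'}\le140(1+B)\,\tau\Big(\frac1m+\frac1{m'}\Big).$$

Adding the deviation from (13) gives $\|M_{j,m}(\theta^*)\|_\infty\le1067(1+B)\,\tau\,(1/m+1/m')$. Since
$$\sum_ma_m\Big(\frac1m+\frac1{m'}\Big)=\sum_m\frac{m'}{n^3}\le\frac1{2n},$$
we obtain $\|M_j(\theta^*)\|_\infty\le534(1+B)r_n$. Thus $\theta^*\in\mathcal C_n$.

### D.3. Regularity of the Jacobian

For $j\ge1$, write $M_j(\theta)-M_j(\theta^*)=-\sum_{l\ge j}J_{jl}(\theta_l-\theta_l^*)$, where
$$J_{jl}=\sum_m\frac{a_m}{m'}\sum_{i>m}\hat\psi_{j,m}(H_{i,j},T_{i,j})\{\Phi_{i,l}-\hat G^{\Phi_l}_{j,m}(H_{i,j})\}^\top .$$
Every entry of $J_{jl}$ is bounded by $4$.

Let $\bar\psi_{j,m}=\bar p_{\le m}\,\psi_j[\bar p_{>m}]$. Coordinatewise,
$$|\hat\psi_{j,m}-\bar\psi_{j,m}|\le2e_{\hat p_{\le m},\bar p_{\le m}}+2e_{\hat p_{>m},\bar p_{>m}}.$$
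By (11) and (12), replacing $\hat\psi_{j,m}$ by $\bar\psi_{j,m}$ changes each entry of $\mathbb E_{\bar p_{>m}}[\hat\psi_{j,m}(\Phi_j-\hat G_{j,m}^{\Phi_j})^\top]$ by at most $56(\sqrt{\tau/m}+\sqrt{\tau/m'})$. After the replacement the predictor drops out, because $\bar\psi_{j,m}$ has mean zero given $H_j$ under $\bar p_{>m}$.

Using (13) and $a_m\le\min(m,m')/n^2$, we conclude that each entry of $J_{jj}-\Gamma_j$ is at most $112\sqrt{r_n}+3r_n$ in absolute value, where
$$\Gamma_j=\int\frac1n\sum_{m=1}^{n-1}u_m(h)\,v_m(h)^2\operatorname{Var}_{\bar p_{>m}}(\Phi_j\mid h)\,d\mu_j(h),$$
$$u_m(h)=\frac1n\sum_{i\le m}p_i(h),\qquad v_m(h)=\frac1n\sum_{i>m}p_i(h).$$

It remains to bound $\Gamma_j$ from below. Fix a unit vector $x$ and define, for $0\le m<n$,
$$s_m(h)=v_m(h)\operatorname{Var}_{\bar p_{>m}}(x^\top\Phi_j\mid h)=\min_{|y|\le1}\frac1n\sum_{i>m}\sum_tp_i(h,t)\{x^\top\Phi_j(h,t)-y\}^2 .$$
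Since $|x^\top\Phi_j|\le1$, we have $s_m\le v_m$ and $s_m\ge s_0-4u_m$.

Suppose $s_0(h)>0$. The sequence $u_m(h)$ increases from $0$ to $\bar p(h)\ge s_0(h)$ in steps of at most $1/n$. So at least $ns_0/16-1$ cuts have $u_m\in[s_0/16,s_0/8]$. Each of them satisfies $u_mv_ms_m\ge u_ms_m^2\ge s_0^3/64$.

We also have $s_0\le1$ and $\lambda_n\le\int s_0\,d\mu_j\le1$, and $\mu_j$ has mass at most $C$. By Jensen's inequality,
$$x^\top\Gamma_jx\ge\int\Big(\frac{s_0^4}{1024}-\frac{s_0^3}{64n}\Big)d\mu_j\ge\frac{\lambda_n^4}{1024\,C^3}-\frac1n .$$

### D.4. Backward Induction

Below, constants depend only on $(K,L,d,B)$. Since $1/n\le r_n$, there is a $c_0>0$ such that $r_n\le c_0\lambda_n^8$ implies that every $J_{jj}$ has smallest singular value at least $\lambda_n^4/(2048C^3)$.

Assume first that $r_n\le c_0\lambda_n^8$. For $\theta\in\mathcal C_n$, we have $\|M(\theta)-M(\theta^*)\|_\infty\le1200(1+B)r_n$. Therefore
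$$\|\theta_j-\theta_j^*\|_2\le c\lambda_n^{-4}\Big(r_n+\sum_{l>j}\|\theta_l-\theta_l^*\|_2\Big)\quad(j\ge1),\qquad|\theta_0-\theta_0^*|\le c\,r_n+\sum_{l\ge1}\|\theta_l-\theta_l^*\|_2 .$$
Backward induction gives $\|\theta-\theta^*\|_2\le c\lambda_n^{-4L}r_n$.

If instead $r_n>c_0\lambda_n^8$, then $\|\theta-\theta^*\|_2\le2B\le(2B/c_0)\lambda_n^{-8}r_n$.

Finally, (1) gives $r_n\le c\sqrt{\ell\log n/n}$ when $\ell\le n$. When $\ell>n$, the stated bound follows from $\|\theta-\theta^*\|_2\le2B$. ∎

## Appendix E: Proof of Theorem 3

**Environments.** Put $\varepsilon=\frac12\sqrt{b/n}$. Let $S_1$ be uniform on $[b]$, let $S_2$ be an independent fair sign, and let $T_1,T_2\in\{0,1\}$. For $u\in\{0,\varepsilon\}^b$ and $\vartheta\in\{0,\varepsilon\}$, let $Y\in\{\pm1\}$ have conditional mean
$$S_2T_1u_{S_1}+\vartheta\,\big(T_2-\mathbf 1\{S_2=-1\}\big).$$
With $\pi^*\equiv0$ and $\phi_j=T_j$, Assumption 1 holds with $\theta^*=(-\vartheta/2,\,0,\,\vartheta)$.

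**Policies.** The policy $\pi^\circ$ sets $T_1=1$ and $T_2=\mathbf 1\{S_2=-1\}$, so that $Y$ has mean $S_2u_{S_1}$. For $A\subset[b]$, the policy $\pi^A$ acts as follows.

- If $S_1\in A$, it sets $T_1=1$ and $T_2=\mathbf 1\{S_2=1\}$. The mean of $Y$ is $S_2(u_{S_1}+\vartheta)$.
- If $S_1\notin A$, it sets $T_1=0$ and $T_2=\mathbf 1\{S_2=-1\}$. The mean of $Y$ is $0$.

The class $\Pi$ consists of these policies and the uniform policy.

**Algorithms.** The update rule is unknown to the analyst, so we may pair each environment with its own rule. The rule paired with $(u,\vartheta)$ plays $\pi^\circ$ for $n/2$ episodes. For $s\in[b]$, let
$$\mathcal L_s(y)=\prod_{i\le n/2:\ S_{i,1}=s}(1+yS_{i,2}Y_i).$$
Independently for each $s$ with $u_s+\vartheta=\varepsilon$, the rule puts $s$ in $A$ with probability $\min\{1,\mathcal L_s(\varepsilon)\}/\mathcal L_s(u_s)$. No other $s$ enters $A$. It then plays $\pi^A$ for the remaining episodes.

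**Indistinguishability.** Draw $u$ uniformly from $\{0,\varepsilon\}^b$. For either value of $\vartheta$, exactly one of the two values of $u_s$ allows $s$ to enter $A$. Relative to the law under which the outcomes are fair signs, the first half of the data and the set $A$ therefore have joint density
$$\prod_{s\in A}\tfrac12\min\{1,\mathcal L_s(\varepsilon)\}\ \prod_{s\notin A}\tfrac12\max\{1,\mathcal L_s(\varepsilon)\}.$$
This does not depend on $\vartheta$. In the second half, $Y$ has mean $\varepsilon S_2\mathbf 1\{S_1\in A\}$, whatever the values of $u$ and $\vartheta$. Hence the episodes and the deployed policies have exactly the same joint law under $\vartheta=0$ and $\vartheta=\varepsilon$.

**Overlap.** Under the pooled law, $T_1$ is a fair coin when $S_1\notin A$, and $T_2$ is a fair coin given $H_2$ when $S_1\in A$. Thus $\lambda_n\ge\frac14\min(|A|/b,\,1-|A|/b)$.

Condition on the initial states of the first half, and let $n_s$ be the number equal to $s$. The events $\{s\in A\}$ are independent and have probabilities $(1-\mathrm{TV}_s)/2$. Here $\mathrm{TV}_s$ is the total variation distance between $n_s$ i.i.d. signs of mean $0$ and of mean $\varepsilon$.

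Pinsker's inequality gives $\mathrm{TV}_s\le\varepsilon\sqrt{n_s/2}$. By concavity, the average of $\mathrm{TV}_s$ over $s$ is at most $\varepsilon\sqrt{n/(4b)}=1/4$. The conditional mean of $|A|/b$ thus lies in $[3/8,1/2]$. By Hoeffding's inequality, $|A|/b\in[1/4,3/4]$ with probability at least $1-2e^{-b/32}\ge0.9$. On that event, $\lambda_n\ge1/16$.

**Conclusion.** The two values of $\theta_0^*$ differ by $\varepsilon/2$, so every estimate is at distance at least $\varepsilon/4=\frac18\sqrt{b/n}$ from one of them. Since the data have the same law in both cases, for one value of $\vartheta$ this error occurs together with $\lambda_n\ge1/16$ with probability at least $0.45$. That probability is an average over $u$, so some fixed $u$ attains it. ∎
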